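# Markov Processes whose Cramér Transform is a Bellman Process

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the dictionary of Akian, Quadrat and Viot [1], Markov chains correspond to Bellman chains, whose cost is a sum of transition costs. The dictionary comes with a map from probabilities to costs, the Cramér transform, which sends processes with independent increments to Bellman processes. We ask what this map does to other Markov processes. When is the Cramér transform of the joint law of a Markov process the cost of a Bellman chain? All exponential moments are assumed finite throughout.

It is easy to see that the answer is positive for affine processes, whose conditional log-Laplace transforms are affine in the state. Our subject is the converse. Under a nondegeneracy condition, which cannot simply be dropped, a Markov kernel has the property for every initial law if and only if it is affine outside a set that the chain never enters (Theorem 4.1).

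For a single initial law there are nonlinear examples. We study uniformly elliptic homogeneous diffusions whose coefficients are smooth with bounded derivatives and whose diffusion matrix is bounded. Started from a point, such a diffusion has the property if and only if its diffusion matrix is constant and its drift satisfies the Beneš conditions of nonlinear filtering (Corollary 5.5). For unit diffusion matrix, its transform is then the Bellman process with transition cost $\frac12|\dot x-h(t,x)|^2$, where $h$ solves an inviscid Burgers equation whose initial value is the drift (Theorem 6.1).

The Beneš conditions are necessary whatever the initial law. For random starting points we complete the classification in dimension one, and in every dimension for diffusions having an invariant probability (Section 7).

Earlier work is discussed in the closing notes.

## 2 Bellman Transforms and Affine Processes

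Let $X=(X_t)$ be a process with values in $\mathbb R^d$, indexed by $\mathbb N$ or $\mathbb R^+$. We always assume that $\mathbb E e^{\lambda|X_t|}<\infty$ for all $\lambda$ and $t$. For a set of times $S=\{t_0<\dots<t_n\}$ we put
$$\Lambda_S(\theta)=\log\mathbb E\exp\sum_k\theta_k\cdot X_{t_k},\qquad c_S(x)=\sup_\theta\,[\theta\cdot x-\Lambda_S(\theta)] .$$
The Cramér transform $c_S$ is a cost density, that is a l.s.c. function with infimum $0$. The function $\Lambda_S$ is analytic, and $\nabla\Lambda_S(\theta)$ is the unique maximizer of $\theta\cdot x-c_S(x)$. When the law has full support, $\nabla\Lambda_S$ is an analytic diffeomorphism of the whole space, with inverse $\nabla c_S$ (see [2]).

**Definition 2.1.** The process $X$ *has a Bellman transform* if, for every $S$ with $n\ge1$, there are functions $g_k$ with values in $[0,+\infty]$ such that
$$c_S(x_0,\dots,x_n)=\sum_{k=1}^n g_k(x_{k-1},x_k) .$$

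**Remark 2.2.** Such a sum can be normalized as in [1, Definition 7.1], with time-dependent transition costs. Let $v_k(x)$ be the infimum of $\sum_{j>k}g_j$ under the constraint $x_k=x$. Take $v_0$ as initial cost. As transition cost take $g_k(x,y)+v_k(y)-v_{k-1}(x)$, or $0$ when $v_{k-1}(x)=+\infty$.

**Definition 2.3.**

1. A Markov kernel $P$ is *affine on* a set $G$ if there are functions $\alpha,\beta$ such that
$$\log\int e^{u\cdot y}P(x,dy)=\alpha(u)+\beta(u)\cdot x\qquad\forall x\in G,\ u\in\mathbb R^d .$$
2. A Markov process is *forward affine* if, for all $r<t$ and all $u$, $\log\mathbb E[e^{u\cdot X_t}\mid X_r]$ is a.s. an affine function of $X_r$. It is *backward affine* if the same holds for all $r>t$.

**Proposition 2.4.** *Let $X$ be Markov and suppose that $\log\mathbb E[e^{u\cdot X_{t_n}}\mid X_{t_{n-1}}]=\alpha(u)+\beta(u)\cdot X_{t_{n-1}}$ for all $u$, with $\alpha(0)=0$ and $\beta(0)=0$. Then*
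$$c_S=c_{S\setminus\{t_n\}}+C(x_{n-1},x_n),\qquad C(x,y)=\sup_u\,[u\cdot y-\alpha(u)-\beta(u)\cdot x]\ge0 .$$
*In particular, forward affine and backward affine processes have Bellman transforms.*

*Proof.* The Markov property gives
$$\Lambda_S(\theta)=\alpha(\theta_n)+\Lambda_{S\setminus\{t_n\}}(\theta_0,\dots,\theta_{n-2},\theta_{n-1}+\beta(\theta_n)) .$$
In the supremum defining $c_S$, use $\theta_{n-1}+\beta(\theta_n)$ as a variable in place of $\theta_{n-1}$. This gives the formula. The last assertion follows by induction, and by time reversal in the backward case. □

## 3 Partial Covariances under Exponential Tilts

A *tilt* is a finite sum $\xi=\sum_i\theta_i\cdot X_{t_i}$. We write $\mathbb E_\xi$ for the expectation under the probability with density proportional to $e^\xi$.

Fix a time $t$ at which the law of $X_t$ is not carried by a hyperplane. The *residual* of a random variable is what remains after subtracting its best $L^2$ approximation, under $\mathbb E_\xi$, by an affine function of $X_t$. The residual of $w(X_t)$ is denoted $w_\xi(X_t)$, so that $w-w_\xi$ is an affine function. The *partial covariance* of two variables given $X_t$ is the expectation of the product of their residuals. Its value is unchanged if only one of the two variables is replaced by its residual.

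**Lemma 3.1.** *If $X$ has a Bellman transform and $r\le t\le r'$, then the partial covariance of $X_r$ and $X_{r'}$ given $X_t$ vanishes under every tilt.*

*Proof.* We may suppose $r<t<r'$. Let $S$ contain $r,t,r'$ and the times of the tilt. Group the variables into $U$ (before $t$), $Y=X_t$ and $Z$ (after $t$), and write $\xi=s\cdot U+\tau\cdot Y+u\cdot Z$. By hypothesis $c_S(x,y,z)=f(x,y)+g(y,z)$.

The point $\mathbb E_\xi(U,Y,Z)$ is the unique maximizer of $s\cdot x+\tau\cdot y+u\cdot z-c_S$. Hence $\mathbb E_\xi Z$ is the unique maximizer of $u\cdot z-g(\mathbb E_\xi Y,z)$. It is therefore determined by $u$ and $\mathbb E_\xi Y$.

Keep $u$ fixed, let $s$ vary, and adjust $\tau$ by the implicit function theorem so that $\mathbb E_\xi Y$ stays constant. If $\Sigma$ is the covariance under $\mathbb E_\xi$, then $\partial_s\tau=-\Sigma_{YY}^{-1}\Sigma_{YU}$. Therefore
$$0=\frac{d}{ds}\mathbb E_\xi Z=\Sigma_{ZU}-\Sigma_{ZY}\Sigma_{YY}^{-1}\Sigma_{YU} ,$$
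and the right hand side is the partial covariance. □

Thus every tilt of $X$ must be Markov in the wide sense. This is the only consequence of Definition 2.1 that we use.

## 4 Markov Kernels and Arbitrary Initial Laws

Let $P$ be a Markov kernel on a Borel set $E\subset\mathbb R^d$, such that the chain started from any point has all exponential moments. We use the following condition.

**(H)** There are states $x_0,\dots,x_d$ and $\tau_0\in\mathbb R^d$ such that no $P(x_i,\cdot)$ is carried by a hyperplane, and the probabilities proportional to $e^{\tau_0\cdot y}P(x_i,dy)$ have affinely independent means.

When $d=1$, (H) only asks for two different transition laws that are not Dirac masses.

**Theorem 4.1.** *Under (H) the following conditions are equivalent.*

1. *The chain has a Bellman transform for every initial law under which it has all exponential moments.*
2. *The chain has a Bellman transform for every initial law carried by two points.*
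3. *$P$ is affine on a Borel set $G$ such that $P(x,G)=1$ for all $x\in E$.*

*Proof.* Clearly 1 implies 2. Under 3, every power of $P$ is affine on $G$, and $X_n\in G$ a.s. for $n\ge1$. Proposition 2.4 then removes the times of $S$ one by one until two remain, which proves 1.

Assume 2. Put $K(y,u)=\log\int e^{u\cdot z}P(y,dz)$, and let $\pi_x^\tau$ be the probability proportional to $e^{\tau\cdot y+K(y,u)}P(x,dy)$. The means $m_i^\tau$ of the $\pi^\tau_{x_i}$ are affinely independent for $\tau$ in an open ball $D$ around $\tau_0$ and $u$ in an open ball $D'$ around $0$. Fix $u\in D'$ and let $w$ be a coordinate of $\nabla_uK(\cdot,u)$. Let $\ell_i^\tau$ be the best affine approximation of $w$ in $L^2(\pi^\tau_{x_i})$.

*Step 1.* We show that
$$\int(w-\ell_i^\tau)\,d\pi_x^\tau=0\qquad\forall x\in E,\ \tau\in D,\ 0\le i\le d. \tag{4.1}$$
This is clear for $x=x_i$. Otherwise start the chain from a law on $\{x_i,x\}$ and tilt by $\xi=\tau\cdot X_1+u\cdot X_2$. Under this tilt, the event $X_0=x$ has a probability $p$, which the choice of the initial law makes arbitrary in $(0,1)$. The conditional laws of $X_1$ given $X_0$ are $\pi^\tau_{x_i}$ and $\pi^\tau_x$. The relevant coordinate of $X_2$ has conditional mean $w(X_1)$ given $(X_0,X_1)$.

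The indicator of $X_0=x$ is an affine function of $X_0$. So Lemma 3.1 gives $\int(w-\ell)\,d\pi_x^\tau=0$, where $\ell$ is the best affine approximation of $w$ for $(1-p)\pi^\tau_{x_i}+p\pi^\tau_x$. Since $\pi^\tau_{x_i}$ has an invertible covariance, $\ell\to\ell_i^\tau$ as $p\to0$. This proves (4.1).

*Step 2.* By (4.1), $\ell_i^\tau(m_j^\tau)=\int w\,d\pi^\tau_{x_j}$ for all $j$. Hence $\ell_i^\tau=\ell^\tau$ does not depend on $i$. Differentiate with respect to $\tau_k$ the identity
$$\int(w-\ell^\tau)(y)\,e^{\tau\cdot y+K(y,u)}P(x_j,dy)=0 .$$
The term coming from the exponential vanishes, because $w-\ell_j^\tau$ is orthogonal to $y_k$ in $L^2(\pi^\tau_{x_j})$. There remains $(\partial_{\tau_k}\ell^\tau)(m_j^\tau)=0$ for all $j$. So $\ell^\tau=\ell$ is constant on $D$.

Now (4.1) says that the Laplace transform of the signed measure $(w-\ell)e^{K(\cdot,u)}P(x,\cdot)$ vanishes on $D$. Therefore $w=\ell$ holds $P(x,\cdot)$-a.e., for every $x$.

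*Step 3.* Let $u$ run through a countable dense subset of $D'$. We obtain a Borel set $G$, carrying every $P(x,\cdot)$, on which $\nabla_uK(\cdot,u)$ is affine for all these $u$. The set $G$ contains an affine basis $y_0,\dots,y_d$. If $y=\sum\lambda_iy_i\in G$ with $\sum\lambda_i=1$, the analytic function $K(y,\cdot)-\sum\lambda_iK(y_i,\cdot)$ vanishes at $0$ and has zero gradient on $D'$. It is identically zero, which proves 3. □

**Corollary 4.2.** *Let $(P_t)_{t\ge0}$ be a Markov semigroup whose process has all exponential moments from every starting point, and suppose that $P_r$ satisfies (H) for all $r>0$. The process has a Bellman transform for every two-point initial law if and only if, for all $r,t>0$, $P_t$ is affine on a set carrying every $P_r(x,\cdot)$.*

*Proof.* Repeat the proof with the times $0,r,r+t$ in place of $0,1,2$. □

**Example 4.3.** Condition (H) cannot be omitted. Let $X_n=(\eta_n,\zeta_n)\in\mathbb R^2$, where $\eta_{n+1}$ and $\zeta_{n+1}-\sin\eta_n$ are independent standard Gaussian variables, independent of the past. The kernel does not satisfy condition 3. However, the blocks $(X_0,\zeta_1)$ and $(\eta_n,\zeta_{n+1})$, $n\ge1$, are independent. So the chain has a Bellman transform for every initial law with all exponential moments.

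For reversible chains one initial law is enough, and (H) is not needed.

**Proposition 4.4.** *A stationary reversible Markov chain has a Bellman transform if and only if it is forward affine.*

*Proof.* Sufficiency is Proposition 2.4. For necessity, work in the affine hull of the support of the stationary law and tilt by $\xi=u\cdot(X_0+X_2)$. Given $X_1$, the variables $X_0$ and $X_2$ are independent with the same mean $w(X_1)$, where $w=\nabla_uK(\cdot,u)$. Their partial covariance is thus $\mathbb E_\xi[w_\xi w_\xi^\top(X_1)]$. By Lemma 3.1, $w$ is a.e. affine for each $u$. As in Step 3 above, the kernel is affine on a set of full measure. By stationarity the same holds for its powers. □

## 5 Diffusions and the Beneš Conditions

From now on $dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t$ in $\mathbb R^d$, and the initial law has all exponential moments. We put $a=\sigma\sigma^\top$ and assume the following.

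**(D)** The coefficients $b$ and $\sigma$ are $C^\infty$, their derivatives of every order $\ge1$ are bounded, $\sigma$ is bounded, and $a$ is uniformly positive definite.

Let $P_t$ be the semigroup and $\mathcal G$ the generator. Let $\mathcal E$ be the space of smooth functions which, with each of their derivatives, grow at most exponentially. We use three standard consequences of (D).

- The variable $\sup_{s\le t}|X_s|$ has all exponential moments.
- The law of $X$ at distinct positive times has full support.
- For $f\in\mathcal E$, $P_tf(x)$ is smooth on $[0,\infty)\times\mathbb R^d$, and its derivatives grow at most exponentially, locally uniformly in $t$. This follows from the differentiability of the flow [14].

A linear change of coordinates preserves Definition 2.1, so a constant $a$ can be reduced to the identity $I$. When $a=I$ we put
$$\Omega_{ij}=\partial_jb_i-\partial_ib_j,\qquad V=\tfrac12\big(|b|^2+\operatorname{div}b\big) .$$
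A direct computation gives
$$(\mathcal Gb)_i=(\Omega b)_i+\partial_iV+\tfrac12\sum_j\partial_j\Omega_{ij} . \tag{5.1}$$

**Definition 5.1.** The diffusion satisfies the *Beneš conditions* if $a$ is constant and if, in linear coordinates where $a=I$, the matrix $\Omega$ is constant and $V$ is a polynomial of degree at most $2$. In these coordinates $b(x)=\frac12\Omega x+\nabla F(x)$ for a smooth function $F$.

**Lemma 5.2.** *Let $r<T$ and $f\in\mathcal E$. Let $H$ be square integrable and depend only on the path up to time $r$. If $\mathbb E[HX_sf(X_T)]=0$ for all $s\in[r,T]$, then*
$$\mathbb E[H\,(fb+a\nabla f)(X_T)]=0 .$$
*If $a=I$, we also have $\mathbb E[H\,(f\,\mathcal Gb+\Omega\nabla f)(X_T)]=0$.*

*Proof.* Let $g(s,x)=P_{T-s}f(x)$ and $\mathcal D=\partial_s+\mathcal G$, so that $\mathcal Dg=0$. The function which is assumed to vanish is $\mathbb E[HX_sg(s,X_s)]$. We have $\mathcal D(xg)=gb+a\nabla g$.

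When $a=I$, differentiating $\mathcal Dg=0$ gives $\mathcal D\partial_ig=-\sum_j\partial_ib_j\,\partial_jg$. Hence $\mathcal D(gb+\nabla g)=g\,\mathcal Gb+\Omega\nabla g$. By Itô's formula, the two expectations of the statement are the first and second derivatives of the vanishing function at $s=T$. □

**Theorem 5.3.** *Assume (D). If $X$ has a Bellman transform for some initial law, then the Beneš conditions hold.*

*Proof.* Fix $t>0$, and take all residuals with respect to $X_t$. A *past tilt* is a tilt involving only times $\le t$. Let $\mathcal N$ be the vector space of the $w\in\mathcal E$ such that
$$\mathbb E_\xi[X_r\,w_\xi(X_t)]=0\quad\text{for all } r\le t\text{ and all past tilts }\xi .$$
We shall show that the coefficients of interest lie in $\mathcal N$, and also that they are orthogonal to the residuals of the elements of $\mathcal N$.

*Step 1: the future.* Let $\xi$ be a past tilt, $r\le t$ and $u\in\mathbb R^d$. Put $\xi_\varepsilon=\xi+u\cdot(X_{t+\varepsilon}-X_t)$, and let $U_\varepsilon$ be the residual of a coordinate of $X_r$ under this tilt. By Lemma 3.1,
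$$\mathbb E[e^{\xi_\varepsilon}U_\varepsilon X_s]=0\qquad\text{for } t\le s\le t+\varepsilon .$$
Apply Lemma 5.2 on $[t,t+\varepsilon]$ with $H=e^{\xi-u\cdot X_t}U_\varepsilon$ and $f(x)=e^{u\cdot x}$, and let $\varepsilon\to0$. The regression coefficients and the expectations converge by dominated convergence. We get
$$\mathbb E_\xi[U_0\,(b+au)(X_t)]=0,\qquad\text{and if } a=I,\quad\mathbb E_\xi[U_0\,(\mathcal Gb+\Omega u)(X_t)]=0 .$$
Since $u$ is arbitrary, the entries of $b$ and $a$ lie in $\mathcal N$. If $a=I$, so do those of $\mathcal Gb$ and $\Omega$.

*Step 2: the past.* Let $w\in\mathcal N$. Write a past tilt as $\xi=\xi'+\tau\cdot X_t$, where $\xi'$ involves only times $\le r$ for some $r<t$. Apply Lemma 5.2 on $[r,t]$ with $H=e^{\xi'}$ and $f(x)=e^{\tau\cdot x}w_\xi(x)$. With all functions evaluated at $X_t$, this gives
$$\mathbb E_\xi[(b+a\tau)w_\xi+a\nabla w_\xi]=0 , \tag{5.2}$$
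and, if $a=I$,
$$\mathbb E_\xi[(\mathcal Gb+\Omega\tau)w_\xi+\Omega\nabla w_\xi]=0 . \tag{5.3}$$

Now choose $\xi=\tau\cdot(X_t-X_{t-\varepsilon})$ and let $\varepsilon\to0$. The tilt disappears, but its last coefficient $\tau$ remains in the formulas. So (5.2) and (5.3) hold with $\xi=0$ and with $\tau$ arbitrary. Separating the terms in $\tau$, we find
$$\mathbb E[a\,w_0]=0,\qquad \mathbb E[b\,w_0+a\nabla w_0]=0 , \tag{5.4}$$
and, if $a=I$,
$$\mathbb E[\Omega\,w_0]=0,\qquad \mathbb E[(\mathcal Gb)\,w_0+\Omega\nabla w_0]=0 . \tag{5.5}$$

*Step 3.* If $\mathbb E[w\,w_0]=0$, then $\mathbb E[w_0^2]=0$, and $w$ is affine because $X_t$ has full support.

Take $w=a_{ij}$ in the first identity of (5.4). Then $a$ is affine and bounded, hence constant, and we may suppose $a=I$. In the same way, $w=\Omega_{ij}$ in (5.5) shows that $\Omega$ is constant.

Formula (5.1) now reads $\nabla V=\mathcal Gb-\Omega b$, so the entries of $\nabla V$ lie in $\mathcal N$. The second identities of (5.4) and (5.5) combine into $\mathbb E[w_0\nabla V]=0$ for all $w\in\mathcal N$. Taking $w=\partial_iV$ shows that $\nabla V$ is affine. □

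From here on, "quadratic" means polynomial of degree at most $2$.

**Theorem 5.4.** *Assume (D), $a=I$ and the Beneš conditions. The transition density is*
$$p_t(x,y)=\exp\big(F(y)-F(x)+Q_t(x,y)\big) \tag{5.6}$$
*with $Q_t$ quadratic. If the initial law is a Dirac mass, or has a density $e^{F+q}$ with $q$ quadratic, then $X$ is backward affine.*

*Proof.* By the formulas of Girsanov and Itô, the law of the path started at $x$ has, with respect to that of a Brownian motion $B$ started at $x$, the density
$$\exp\Big(F(B_t)-F(x)+\tfrac12\int_0^t\Omega B_s\cdot dB_s-\int_0^tV(B_s)\,ds\Big) .$$
Condition on $B_t=y$ by writing $B_s=x+\frac st(y-x)+\beta_s$, with $\beta$ a Brownian bridge. The two integrals then contribute three terms: a quadratic function of $(x,y)$, an element of the first chaos of $\beta$ which is affine in $(x,y)$, and a fixed element of the second chaos.

Diagonalize the last one. The random part becomes $\sum_i[\lambda_i(\zeta_i^2-1)+l_i(x,y)\zeta_i]$, with independent standard Gaussian variables $\zeta_i$, with $\sum\lambda_i^2<\infty$, and with $l$ an affine map into $\ell^2$. The expectation of its exponential is infinite if some $\lambda_i\ge1/2$. This is excluded, since $p_t(x,\cdot)$ is finite a.e. So the expectation is a constant times
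$$\exp\sum_i\frac{l_i(x,y)^2}{2(1-2\lambda_i)} .$$
This proves (5.6).

For the stated initial laws and $0<r<t$, the density of $(X_r,X_t)$ is therefore $e^{F(y)}$ times the exponential of a quadratic function of $(x,y)$. Given $X_t=y$, the variable $X_r$ is thus Gaussian, with a mean affine in $y$ and a covariance independent of $y$. For $r=0$, either the same argument applies or $X_0$ is constant. □

With Proposition 2.4, the two theorems give the following classification.

**Corollary 5.5.** *Under (D), the diffusion started from a point has a Bellman transform if and only if it satisfies the Beneš conditions.*

**Example 5.6.** Take $a=I$ and $b(x)=\nabla\log\int e^{v\cdot x}\mu(dv)$, with $\mu$ a probability on a sphere centered at $0$. Then $\Omega=0$ and $V$ is constant, so the diffusion started from any point has a Bellman transform. For $d=1$ this includes $b=\tanh$. For $b=-\tanh$ we have $2V=2\tanh^2-1$, and no initial law gives a Bellman transform.

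## 6 The Effective Drift and the Burgers Equation

We now identify the Bellman process, in the sense of [1, Definition 7.5], which is produced by Corollary 5.5.

**Theorem 6.1.** *Assume (D), $a=I$, the Beneš conditions and $X_0=x_0$. There is a function $h$, independent of $x_0$, continuous on $[0,\infty)\times\mathbb R^d$, smooth for $t>0$ and Lipschitz in $x$ locally uniformly in $t\ge0$, such that*
$$\partial_th+(h\cdot\nabla)h=\Omega h+\nabla V,\qquad h(0,\cdot)=b . \tag{6.1}$$
*For $S=\{0<t_1<\dots<t_n\}$, understood as the set of the $n$ positive times $t_i$, we have*
$$c_S(x_1,\dots,x_n)=\min\Big\{\frac12\int_0^{t_n}|\dot z-h(t,z)|^2dt\ :\ z(0)=x_0,\ z(t_i)=x_i\Big\}, \tag{6.2}$$
*the minimum being taken over absolutely continuous paths.*

*Proof. Step 1: construction of $h$.* Let $M_t=-\nabla_y^2Q_t$, and let $\mu_{t,\tau}$ be the probability with density proportional to $\exp(F(y)-\frac12y\cdot M_ty+\tau\cdot y)$. By (5.6), the $\mu_{t,\tau}$ are exactly the exponential tilts of the law of $X_t$, whatever $x_0$.

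Let $\tau(t,x)$ be the parameter for which the mean is $x$, and let $\Sigma(t,x)$ be the corresponding covariance. Put $h(t,x)=\int b\,d\mu_{t,\tau(t,x)}$. The functions $h$ and $\Sigma$ are smooth for $t>0$, by the implicit function theorem. An integration by parts gives
$$h(t,x)=(\tfrac12\Omega+M_t)x-\tau(t,x),\qquad\nabla h=\tfrac12\Omega+M_t-\Sigma^{-1} . \tag{6.3}$$
In particular $M_t$ is continuous for $t>0$.

Since $X$ is Markov and backward affine, $\mathbb E[e^\xi\mid X_t]$ is the exponential of an affine function of $X_t$ for every tilt $\xi$ involving only times $\le t$. Under such a tilt the law of $X_t$ is again some $\mu_{t,\tau}$. Hence
$$\mathbb E_\xi b(X_t)=h(t,\mathbb E_\xi X_t) . \tag{6.4}$$

*Step 2: estimates.* Let $L=\sup\|\nabla^2F\|$. For a density $e^{-\Phi}$ with covariance $\Sigma$, the Cramér–Rao inequality gives $\Sigma^{-1}\le\mathbb E\nabla^2\Phi$. The Brascamp–Lieb inequality [6] gives $\Sigma^{-1}\ge N$ when $\nabla^2\Phi\ge N>0$. Therefore
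$$\Sigma^{-1}\le M_t+LI,\qquad\text{and}\quad\Sigma^{-1}\ge M_t-LI\quad\text{if } M_t>LI .$$

The untilted covariance of $X_t$ is $tI+o(t)$. So the first inequality gives $M_t>LI$ for small $t$, and the two together give $tM_t\to I$. Using them again,
$$t\,\Sigma(t,x)^{-1}\to I\quad\text{as }t\to0,\text{ uniformly in }x . \tag{6.5}$$
With (6.3), they also show that $\nabla h$ is bounded on $(0,T]\times\mathbb R^d$ for every $T$. As $b$ is Lipschitz, (6.5) gives $\sup_x|h(t,x)-b(x)|=O(\sqrt t)$.

*Step 3: the equation.* Tilt at time $t$ only, so that the mean of $X_t$ is $x$, and let $m(r)=\mathbb E_\xi X_r$ for $r\ge t$. By (6.4), $\dot m=h(r,m)$. By (5.1), and since $\nabla V$ is affine,
$$\ddot m=\mathbb E_\xi\,\mathcal Gb(X_r)=\Omega\dot m+\nabla V(m) .$$
At $r=t$ this is (6.1).

*Step 4: the cost.* Fix $\theta=(\theta_1,\dots,\theta_n)$, and let $v(t,\cdot)$ be the Fenchel transform of
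$$\lambda(t,\eta)=\log\mathbb E\exp\Big(\sum_{t_i<t}\theta_i\cdot X_{t_i}+\eta\cdot X_t\Big) .$$
Between the times $t_i$, Itô's formula and (6.4) give $\partial_t\lambda=\frac12|\eta|^2+\eta\cdot h(t,\nabla\lambda)$. Thus $v$ solves the forward Bellman equation
$$\partial_tv+h\cdot\nabla v+\tfrac12|\nabla v|^2=0 .$$
Moreover $v(t_i^+,x)=v(t_i,x)-\theta_i\cdot x$, and $\min v(t_n^+,\cdot)=-\Lambda_S(\theta)$. For a path $z$ and $0<\varepsilon<t_1$ we deduce
$$v(t_n^+,z(t_n))=v(\varepsilon,z(\varepsilon))-\sum_i\theta_i\cdot z(t_i)+\frac12\int_\varepsilon^{t_n}\big(|\dot z-h|^2-|\dot z-h-\nabla v|^2\big)dt . \tag{6.6}$$
Here $v(\varepsilon,\cdot)$ is the Cramér transform of $X_\varepsilon$. By (6.5) it equals $(1+o(1))|x-\mathbb EX_\varepsilon|^2/2\varepsilon$ uniformly in $x$, and $\mathbb EX_\varepsilon=x_0+O(\varepsilon)$.

Let $J(z)$ be the action in (6.2). If $z(0)=x_0$ and $J(z)<\infty$, then $\dot z\in L^2$, so $v(\varepsilon,z(\varepsilon))\to0$. Then (6.6) gives $J(z)\ge\sum\theta_i\cdot z(t_i)-\Lambda_S(\theta)$. As $\theta$ is arbitrary,
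$$J(z)\ge c_S(z(t_1),\dots,z(t_n)) .$$

Conversely, $\nabla v(t,x)-\tau(t,x)$ does not depend on $x$, by backward affinity. So $h+\nabla v$ is affine in $x$, by (6.3). We can therefore solve $\dot z=h+\nabla v$ backward on $(0,t_n]$, starting from the minimizer of $v(t_n^+,\cdot)$. For this path (6.6) reads
$$v(\varepsilon,z(\varepsilon))+\frac12\int_\varepsilon^{t_n}|\dot z-h|^2dt=\sum_i\theta_i\cdot z(t_i)-\Lambda_S(\theta) .$$
Both terms on the left are nonnegative, hence bounded. It follows that $z(0^+)=x_0$ and
$$J(z)\le\sum_i\theta_i\cdot z(t_i)-\Lambda_S(\theta)\le c_S(z(t_1),\dots,z(t_n)) .$$
By the lower bound, equality holds throughout. This forces $(z(t_i))_i=\nabla\Lambda_S(\theta)$. Since $\nabla\Lambda_S$ is onto, (6.2) follows. □

**Remark 6.2.** By (5.1), $b$ is a stationary solution of the viscous equation $\partial_tb+(b\cdot\nabla)b+\frac12\Delta b=\Omega b+\nabla V$. The Cramér transform removes the viscosity and keeps the initial value. The characteristics of (6.1) solve the linear equation $\ddot z=\Omega\dot z+\nabla V(z)$ with $\dot z(0)=b(z(0))$, and this determines $h$.

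For $b=\tanh$ we get $h=\tanh(x-th)$. A homogeneous Markov process can thus have as its transform a Bellman process which is not homogeneous.

## 7 Diffusions with a Random Starting Point

**Theorem 7.1.** *Assume (D), and suppose that the diffusion has an invariant probability. For any given initial law, $X$ has a Bellman transform if and only if $a$ is constant and $b$ is affine.*

*Proof.* Such coefficients make $X$ forward affine. Conversely, by Theorem 5.3, we may assume $a=I$ and (5.6). The invariant probability has a positive density $\rho$.

When all transition laws of a chain are equivalent and an invariant probability exists, Doob's theorem [13] gives convergence to it in total variation. So $p_n(x,\cdot)\to\rho$ a.e. along a subsequence. An a.e. finite limit of quadratic functions is quadratic, hence $\rho=e^{F+q}$ with $q$ quadratic.

As in the proof of Theorem 5.4, for the stationary process the law of $X_0$ given $X_1=y$ is Gaussian, with mean $Ay+k$ and a fixed covariance $\Gamma>0$. The Fourier transform of $\rho$ then satisfies
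$$\hat\rho(\eta)=\hat\rho(A^\top\eta)\,e^{ik\cdot\eta-\eta\cdot\Gamma\eta/2} .$$
Iterate this identity. Since $|\hat\rho|\le1$ and $\hat\rho\ne0$ near $0$, the series $\sum_jA^j\Gamma(A^\top)^j$ converges. Hence $A^j\to0$, and $\rho$ is Gaussian. So $F=\log\rho-q$ is quadratic, and $b$ is affine. □

**Theorem 7.2.** *Assume (D) and $d=1$, and let $\nu$ be the initial law. Then $X$ has a Bellman transform if and only if it is forward affine or backward affine. This happens exactly when $a$ is constant and, after scaling to $a=1$, one of the following holds:*

1. *$b$ is affine;*
2. *$b'+b^2$ is quadratic, and $\nu$ is a Dirac mass or has a density $e^{F+q}$, with $F'=b$ and $q$ quadratic.*

*Proof.* Case 1 is forward affine, and case 2 is backward affine by Theorem 5.4. Both have Bellman transforms by Proposition 2.4.

Conversely, suppose that $X$ has a Bellman transform. By Theorem 5.3 we may take $a=1$, and $V$ is quadratic. Choose $t>0$ such that the laws $P_t(x,\cdot)$ are not all equal. The constant $\kappa=\partial_x\partial_yQ_t$ is then nonzero.

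Consider the tilts $\xi=sX_0+\tau X_t$. Let $\Lambda(s,\tau)=\log\mathbb Ee^\xi$, and let $m$ and $\Sigma$ be the mean and variance of $X_t$ under $\mathbb E_\xi$. We use $(s,m)\in\mathbb R^2$ as coordinates.

The derivative of $\mathbb E_\xi b(X_t)$ in $s$, at fixed $m$, is the partial covariance of $X_0$ and $b(X_t)$. It vanishes, because $b$ lies in the space $\mathcal N$ of the proof of Theorem 5.3. Hence $\mathbb E_\xi b(X_t)=g(m)$ for an analytic function $g$. Differentiating in $\tau$ identifies the slope of the regression, so that
$$b_\xi(y)=b(y)-g(m)-g'(m)(y-m) .$$
Now use (5.2) with $w=b$. It becomes $\mathbb E_\xi[b^2+b']=g^2+g'^2\Sigma+g'$. The left hand side equals $2V(m)+V''\Sigma$, so
$$\big(g'(m)^2-V''\big)\,\Sigma=2V(m)-g(m)^2-g'(m) . \tag{7.1}$$

If $g'^2\equiv V''$, then $g$ is affine. So $\mathbb E[(b-g)(X_t)e^{\tau X_t}]=0$ for all $\tau$, and $b=g$. This is case 1.

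Otherwise $g'^2-V''$ has isolated zeros. By (7.1) and continuity, $\Sigma$ depends on $m$ only. As $\partial_m\tau=1/\Sigma$, we get $\tau(s,m)=\tau(0,m)-\beta(s)$ for some function $\beta$. Hence $\Lambda(s,\tau)=\alpha(s)+\Lambda(0,\tau+\beta(s))$ for some function $\alpha$. By uniqueness of Laplace transforms,
$$\mathbb E[e^{sX_0}\mid X_t]=e^{\alpha(s)+\beta(s)X_t} .$$

By (5.6), the law of $X_0$ given $X_t=y$ is proportional to $e^{\kappa xy}\nu'(dx)$, where $\nu'(dx)=e^{Q_t(x,0)-F(x)}\nu(dx)$. The log-Laplace transform $K$ of $\nu'$ is finite a.e., hence everywhere by convexity. We have shown that $K(s+\kappa y)-K(\kappa y)$ is affine in $y$ for every $s$. So $K''$ is constant, and $\nu'$ is a multiple of a Gaussian law or of a Dirac mass. This is case 2. □

**Remark 7.3.** In dimension $d\ge2$, for a nonlinear Beneš drift, we have not determined all the initial laws which give a Bellman transform. Theorem 5.4 provides some of them.

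**Notes and Comments.** Bellman chains and processes come from [1], where their relation to the Cramér transform is established for independent increments (Theorems 9.2 and 9.3 there). The question studied here arises from comparing Sections 7 and 9 of that paper.

The sufficient condition of Proposition 2.4 is elementary and we do not claim it. For Gaussian kernels it is close to the functoriality theorem of Stein and Samuelson [16]. Affine processes are studied in [7], and a path rate function for a branching model is obtained in [11]. In the language of exponential families, an affine kernel defines a cut [2, 3].

The closest earlier work known to us is that of Loh and Wainwright [15]. They use the Legendre dual of the log-partition function to show that the indicator variables of a discrete Markov field on a tree have a tree-structured inverse covariance. Lemma 3.1 is a form of their argument. Indicator variables take values in the vertices of a simplex, on which every kernel is affine. Theorem 4.1 and Proposition 4.4 give converses for chains. We know of no earlier characterization of the Markov processes having a Bellman transform.

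In physics, the Cramér transform of a path law is called the effective action [8]. Sections 5 to 7 describe when this action is local in time.

The conditions of Definition 5.1 were introduced, for gradient drifts, by Beneš [4] in order to obtain finite dimensional filters. Yau [17] extended them to constant $\Omega$. The Gaussian structure (5.6) is the known reason for their role in filtering, and we have included a proof for completeness. What is new in Section 5 is their necessity. The quantities $\Omega$ and $\nabla V$ are the invariants of the theory of reciprocal diffusions, and Lemma 5.2 is a version of the stochastic Newton law of that theory [12]. The fact that the drift $\tanh$ has Brownian bridges is discussed in [5, 9]. Wide sense Markov processes go back to Doob [10].
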